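\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem*{kernelintro}{Proposition \ref{Prop:exist} (informal)}
\newtheorem*{growthintro}{Theorem \ref{Thm:growth} (informal)}
\newtheorem*{slopeintro}{Theorem \ref{Thm:slopes} (informal)}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notation}
\newtheorem{Ex}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\frakP}{\mathfrak{P}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
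\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\PGL}{PGL}
\DeclareMathOperator{\Mat}{Mat}

\begin{document}
\title{Growth of Top-Degrees in Algebraic Matroids\\ with Bipartite Graph Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a prime ideal in the entries of an infinite matrix, over an algebraically closed field of characteristic zero, which is stable under row and column permutations. Let $\Delta(n)$ be the largest degree of a single variable in a circuit polynomial supported on an $n\times n$ submatrix. We prove that there are two possibilities: (a) $\Delta(n)$ has exact order $n^\tau$ for an integer $\tau\ge0$, or (b) $\Delta(n)$ grows exponentially.

We classify the ideals of type (a). They come from systems of linear equations or from one-parameter families of M\"obius transformations. The exponent $\tau$ is a number of moduli, and every value occurs.

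As a consequence, we find all such ideals for which an entry that is determined up to finitely many choices is always determined uniquely. Up to trivial cases and changes of coordinates there are four, and each describes slopes of lines between two sets of points in the plane. Every other rational pairwise measurement is of type (b).
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Top-Degrees in Two-Sided Limits}

Kir\'aly, Rosen and Theran \cite{KRT} study each circuit of an algebraic matroid through its \emph{circuit polynomial} and through the list of degrees of that polynomial in the single variables, its \emph{top-degree}. The matroid decides whether a missing coordinate is determined by the observed ones up to finitely many choices. The top-degrees count the choices.

Suppose that the coordinates are the entries of a matrix and that the defining ideal is stable under row and column permutations. For a fixed number of rows there are finitely many circuits up to symmetry \cite[Section~4.4]{KRT}, so the top-degrees are bounded. When rows and columns both grow, the examples of \cite[Section~7]{KRT} behave in very different ways. For matrices of rank one all top-degrees equal one, while for squared distances on a line they are exponential. A third behaviour appears for a rank one matrix with an unknown offset, $x_{ij}=t+p_iq_j$, where a cycle of length $2n$ gives an equation of degree $n-1$ for $t$. We therefore ask:
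\begin{center}
\emph{Which \textbf{growth rates} of top-degrees occur for a symmetric prime ideal,\\ and what does slow growth say about the ideal?}
\end{center}
The slowest case is of separate interest for reconstruction problems:
\begin{center}
\emph{For which symmetric prime ideals is every finitely determined entry \textbf{uniquely} determined?}
\end{center}

\subsection{Main Contributions}
We answer both questions in characteristic zero.
\begin{itemize}
\item We prove that top-degrees grow either exponentially or like an integer power of $n$.
\item We classify the ideals of polynomial growth and give a formula for the exponent.
\item We show that the non-trivial ideals with multilinear circuit polynomials are ideals of slopes.
\item We deduce that for measurements $x_{ij}=f(p_i,q_j)$ with $f$ rational, the top-degrees either all equal one or grow exponentially.
\end{itemize}

\subsection{Context and Novelty}

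\paragraph{Algebraic Matroids.} Circuit polynomials go back to Dress and Lov\'asz \cite{DL}. Two-sided limits and top-degrees of circuits were introduced in \cite{KRT}, which treats the growth on square ground sets through examples. Mali\'c and Streinu \cite{MS} compute many circuit polynomials of plane rigidity. We know of no earlier general result on the growth of top-degrees.

\paragraph{Symmetric Ideals.} The closest growth theorem is due to Nagel and R\"omer \cite{NR}. For invariant chains of graded ideals with a fixed number of rows, they show that the degree of the $n$-th ideal is asymptotic to $cM^nn^L$ with integers $M,L$. Their setting is Noetherian up to symmetry \cite{HS}. The two-sided setting is not, and our invariant and methods are different. Alternatives between polynomial and exponential degree growth are also familiar from birational dynamics \cite{DF}.

\paragraph{Rigidity Theory.} Direction networks are governed by linear equations \cite{Whi}, and Martin \cite[Theorem~5.4]{Mar} gave an explicit multilinear formula for the circuit polynomials of slopes. Our contribution here is the converse. Exponentially many realizations of bar-joint frameworks are obtained by gluing copies of a small graph \cite{BS}, and we use this idea. Two further things are needed in our setting: a suitable small graph must be found for an unknown ideal, and a single entry must distinguish all the solutions. Rigidity for general polynomial measurements is developed in \cite{CMNT}. Mikhailichenko \cite{Mik} classified two-point functions under a different hypothesis, the existence of a relation on a rectangle of the smallest conceivable size.

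\paragraph{Methods.} Our parametrization of symmetric ideals is an algebraic analogue of the Aldous--Hoover representation of exchangeable arrays \cite{Ald}. Its proof uses devices that are standard in model theory, namely canonical fields of definition and a field-theoretic remark of Chatzidakis and Hrushovski \cite{CH}. The exponent is computed with the intersection theory of subspaces of a function field, as in Kaveh and Khovanskii \cite{KK}.

\subsection{A Reading Guide to the Main Theorems}

\paragraph{Kernels.} In Section~\ref{sec:kernels} we recover from the ideal alone the hidden points that are visible in the standard examples.
\begin{kernelintro}
Every non-zero symmetric prime ideal is the ideal of relations of a matrix defined by $\Phi(p_i,q_j,x_{ij})=0$. Here the $p_i$ and $q_j$ are independent generic points of two varieties, and $\Phi$ is one polynomial, which may depend on finitely many unknown global parameters.
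\end{kernelintro}

\paragraph{Growth.} The main theorem is proved in Sections~\ref{sec:exp} and~\ref{sec:poly}.
\begin{growthintro}
The top-degrees grow exponentially unless, in suitable coordinates, the equation $\Phi=0$ has one of the forms
\[
\alpha(x_{ij})\cdot p_i+\beta(x_{ij})\cdot q_j+\gamma(x_{ij})=0
\qquad\text{or}\qquad
q_j=G(x_{ij})\,p_i\ \text{ in }\PP^1 .
\]
In these cases they have exact order $n^\tau$, where $\tau$ is the number of unknown parameters in $(\alpha,\beta)$, respectively $G$, that cannot be removed by a linear change of coordinates.
\end{growthintro}

\paragraph{Unique Reconstruction.} Section~\ref{sec:dict} treats the multilinear case and gives examples.
\begin{slopeintro}
Up to transposition and M\"obius transformations of the entries, the non-trivial ideals with all top-degrees equal to one are given by
\[
x_{ij}=p_i+q_j,\qquad x_{ij}=p_iq_j,\qquad x_{ij}=p_iq_j+q_j',\qquad x_{ij}=\frac{p_i-q_j}{p_i'-q_j'} .
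\]
\end{slopeintro}

\section{Symmetric Ideals and their Kernels}\label{sec:kernels}

\subsection{Preliminaries}

\begin{Not}
The ground field $K$ is algebraically closed of characteristic zero. All fields contain $K$ and lie in one sufficiently large algebraically closed field $\Omega$. We write $\ol E$ for an algebraic closure and $EE'$ for a compositum. The \emph{locus} of a tuple over $E$ is the $E$-variety of which it is a generic point. Fields or tuples are \emph{independent} over $E$ if their transcendence bases over $E$ are jointly algebraically independent. We write $f\asymp g$ if $f/g$ lies between two positive constants for large $n$.
\end{Not}

We use two standard facts \cite[Chapter~III]{Lang}.
\begin{itemize}
\item[(F1)] Fields that are independent over an algebraically closed field are linearly disjoint over it.
\item[(F2)] The locus of a tuple $y$ over $\ol E$ has a smallest field of definition. This field lies in $E(y)$, because every automorphism of $\Omega$ over $E(y)$ preserves the locus.
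\end{itemize}
We also use B\'ezout's inequality \cite[Example~8.4.2]{Ful}: the degrees of the irreducible components of an intersection of projective varieties add up to at most the product of their degrees.

\begin{Def}
A \emph{symmetric prime} is a prime ideal $\frakP\subset K[X_{ij}:i,j\in\NN]$ which is stable under permutations of the rows and of the columns. A \emph{generic matrix} of $\frakP$ is a matrix $x=(x_{ij})$ over $\Omega$ whose ideal of relations over $K$ is $\frakP$. We call rows and columns \emph{vertices} and positions \emph{edges}, and write $x_S=(x_e)_{e\in S}$.

A \emph{circuit} is a minimal set $C$ for which $x_C$ is algebraically dependent over $K$. Its \emph{circuit polynomial} $\theta_C$ is the irreducible relation satisfied by $x_C$. The \emph{top-degree function} of $\frakP$ is
\[
\Delta(n):=\max\{\deg_{X_e}\theta_C\;:\;C\subseteq[n]\times[n]\text{ a circuit},\ e\in C\},
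\]
with $\Delta(n)=1$ if there is no such circuit.
\end{Def}

By \cite[Theorem~5.4]{KRT}, we have $\deg_{X_e}\theta_C=[K(x_C):K(x_{C\setminus e})]$.

\begin{Lem}\label{Lem:delta}
If $S\cup\{e\}$ has at most $n$ vertices and $x_e$ is algebraic over $K(x_S)$, then its degree over $K(x_S)$ is at most $\Delta(n)$.
\end{Lem}
\begin{proof}
We may assume $e\notin S$. Some circuit $C\subseteq S\cup\{e\}$ contains $e$, and by symmetry we may place it in $[n]\times[n]$. The degree of $x_e$ over $K(x_S)$ is at most its degree over $K(x_{C\setminus e})$.
\end{proof}

The next lemma computes the degree of a variety from any irreducible spanning family of hyperplanes.

\begin{Lem}\label{Lem:degree}
Let $Y$ be an irreducible variety over an algebraically closed field $F$, and let $w_0,\dots,w_m$ be linearly independent sections of a line bundle on $Y$. The equation $\sum u_rw_r(y)=0$ defines subschemes $H_y\subseteq\PP^m$ for $y\in Y$, and $Y_u\subseteq Y$ for $u\in\PP^m$.
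\begin{itemize}
\item[(i)] If $y_1,\dots,y_d$ are independent generic points of $Y$, then $H_{y_1}\cap\dots\cap H_{y_d}$ meets each irreducible closed $F$-variety $T\subseteq\PP^m$ in dimension $\dim T-d$. It misses $T$ if this number is negative.
\item[(ii)] Let $u\in\PP^m$ have locus $T$ over $F$, of dimension $d\ge1$, and assume that $Y_u$ is geometrically integral. If $y=(y_1,\dots,y_d)$ is a generic point of $Y_u^d$ over $F(u)$, then $[F(u,y):F(y)]=\deg T$.
\end{itemize}
\end{Lem}
\begin{proof}
(i) The $w_r$ stay linearly independent over every extension of $F$. So $H_{y_j}$ contains no point that is algebraic over $F(y_1,\dots,y_{j-1})$, and it cuts every component of the previous intersection properly.

(ii) Let $I\subseteq T\times Y^d$ be defined by the $d$ equations, and let $\Gamma$ be its fibre over the generic point of $Y^d$. By (i), $\Gamma$ is finite and lies over the generic point of $T$. In particular it avoids the singular locus of $T$, so it has degree $\deg T$ over $F(Y^d)$. The local rings of $\Gamma$ are Artinian. They are also local rings of the generic fibre $Y_u^d$ of $I\to T$, which is integral. Hence $\Gamma$ is the generic point of $Y_u^d$, whose residue field is $F(u,y)$.
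\end{proof}

\subsection{Kernels and Samples}

\begin{Def}
Let $k$ be an algebraically closed field of finite transcendence degree over $K$. Let $P,Q$ be irreducible $k$-varieties of dimensions $a,b$, with independent generic points $p,q$. A \emph{kernel} is a monic polynomial $\Phi(p,q,X)\in k(p,q)[X]$ which is irreducible over $\ol{k(p)}\;\ol{k(q)}$. The varieties $P,Q$ matter only up to birational equivalence.

A \emph{sample} of $\Phi$ consists of independent generic points $p_i\in P$ and $q_j\in Q$ over $k$, together with a root $x_{ij}$ of $\Phi(p_i,q_j,X)$ for all $i,j\in\NN$. We identify each vertex with its point. For a set $\Pi$ of vertices, we put $k_\Pi:=\ol{k(\Pi)}$.
\end{Def}

The field $k$ holds the unknown global parameters.

\begin{Lem}\label{Lem:irred}
In a sample, $\Phi(p_i,q_j,X)$ is irreducible over $k_\Pi k_{\Pi'}$, where $\Pi$ consists of all vertices except $q_j$, and $\Pi'$ of all vertices except $p_i$. This field contains all vertices, and all entries other than $x_{ij}$.
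\end{Lem}
\begin{proof}
The second statement is clear. Write $p=p_i$, $q=q_j$ and $\Lambda=\ol{k(p,q)}$. Monic factors of $\Phi$ have coefficients in $\Lambda$. So it suffices to show that each $c\in\Lambda\cap k_\Pi k_{\Pi'}$ lies in $\ol{k(p)}\;\ol{k(q)}$; compare \cite[Remark~1.9]{CH}.

Write $c=\sum u_rv_r/\sum u'_rv'_r$, with $u_r,u_r'$ algebraic over $k(h,p)$ and $v_r,v'_r$ algebraic over $k(h,q)$. Here $h$ is a finite tuple that is algebraically independent over $\Lambda$. Choose non-zero $d_1\in k(p)[h]$ and $d_2\in k(q)[h]$ such that these elements are integral over $k(p)[h,1/d_1]$ and $k(q)[h,1/d_2]$, respectively. Let $R$ be the $\Lambda[h]$-algebra generated by them and by the inverse of $d_1d_2\sum u_r'v_r'$.

The image of $\operatorname{Spec}R$ in $\operatorname{Spec}\Lambda[h]$ contains a dense open set, hence a point with coordinates in $k$. So some $\Lambda$-homomorphism $R\to\Lambda$ sends $h$ into $k$. It fixes $c$, sends the $u_r,u_r'$ into $\ol{k(p)}$, and sends the $v_r,v_r'$ into $\ol{k(q)}$.
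\end{proof}

It follows that any two samples are isomorphic over $k$. Hence the ideal of relations of $(x_{ij})$ over $K$ depends only on $\Phi$ and is a symmetric prime. We call it the \emph{ideal of} $\Phi$.

Let $x$ be a root of $\Phi$, and let $Z_p$ be the locus of $(q,x)$ over $\ol{k(p)}$. For a field $k\subseteq E\subseteq k(p)$, the variety $Z_p$ is defined over $E$ if and only if $\Phi\in E(q)[X]$. Define $Z_q$ in the same way.

\begin{Def}
A kernel is \emph{reduced} if $k(p)$ and $k(q)$ are the smallest fields of definition of $Z_p$ and $Z_q$ that contain $k$.
\end{Def}

Any kernel can be made reduced by shrinking first $k(p)$ and then $k(q)$. The second step preserves the minimality of $k(p)$, by the criterion above. Neither step changes $k$, the polynomial or the ideal.

\begin{Prop}\label{Prop:exist}
Every non-zero symmetric prime $\frakP$ is the ideal of a reduced kernel.
\end{Prop}
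\begin{proof}
Let $x$ be a generic matrix and $r(m,n)=\trdeg K(x_{[m]\times[n]})/K$. We first recall why $r$ is eventually linear \cite[Section~4.6]{KRT}. Choose $c_0$ such that a circuit in $[c_0+1]^2$ contains $(c_0+1,c_0+1)$, and let $m,n>c_0$. Over $K(x_{[m]\times[n]})$, the entries $x_{m+1,1},\dots,x_{m+1,n}$ form a uniform matroid of rank $r(m+1,n)-r(m,n)\le c_0<n$. A dependence among them persists when $m$ or $n$ grows. So this rank is non-increasing in $m$ and $n$, and eventually equals a constant $a$. Arguing in the same way for columns, we find $b$ and $c>c_0$ with
\[
r(m,n)=r(c,c)+a(m-c)+b(n-c)\qquad\text{for }m,n\ge c .
\]

Put $k=\ol{K(x_{[c]\times[c]})}$. For $i,j>c$, put $\tilde p_i=(x_{i1},\dots,x_{ia})$ and $\tilde q_j=(x_{1j},\dots,x_{bj})$. The first $c$ entries of row $i$ and of column $j$ are algebraic over $k(\tilde p_i,\tilde q_j)$. By the choice of $c_0$, so is $x_{ij}$. The formula for $r$ now shows that the coordinates of all $\tilde p_i,\tilde q_j$ are algebraically independent over $k$. By symmetry, a single monic $\tilde\Phi\in k(\tilde p,\tilde q)[X]$ satisfies $\tilde\Phi(\tilde p_i,\tilde q_j,x_{ij})=0$ for all $i,j>c$.

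Factor $\tilde\Phi$ into monic irreducible polynomials $\Phi_\nu$ over $\ol{k(\tilde p)}\;\ol{k(\tilde q)}$. Their coefficients lie in $k(p,q)$ for finite extensions $k(p)/k(\tilde p)$ and $k(q)/k(\tilde q)$, so the $\Phi_\nu$ are kernels. Lift each $\tilde p_i,\tilde q_j$ to generic points $p_i,q_j$, and colour $(i,j)$ by an index $\nu$ with $\Phi_\nu(p_i,q_j,x_{ij})=0$. By the bipartite Ramsey theorem, one colour $\nu$ contains arbitrarily large square submatrices. Each of these is part of a sample of $\Phi_\nu$. Since $\frakP$ is symmetric, it is the ideal of $\Phi_\nu$. Finally, make $\Phi_\nu$ reduced.
\end{proof}

\begin{Rem}
If $a=0$, then $\Phi$ has degree one and $x_{ij}=f(q_j)$. These values are all equal or algebraically independent, and all circuit polynomials are linear. We call these ideals, their transposes and the zero ideal \emph{trivial}.
\end{Rem}

From here to the end of Section~\ref{sec:poly}, we fix a sample of a reduced kernel $\Phi$ with $a,b\ge1$. Statements about rows also hold for columns, with $a$ and $b$ exchanged.

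\subsection{Attaching and Pinning Vertices}

\begin{Lem}\label{Lem:attach}
\leavevmode
\begin{itemize}
\item[(i)] Let $uv$ be an edge and $E\supseteq k$ a field over which $v$ is algebraic and $u$ is generic. Then $k(v)\subseteq E(u,x_{uv})$.
\item[(ii)] Let $\Pi$ contain the columns $q_1,\dots,q_a$ but not the row $p$. Then the entries $x_1,\dots,x_a$ joining $p$ to these columns form a transcendence basis of $k_{\Pi\cup\{p\}}$ over $k_\Pi$.
\end{itemize}
\end{Lem}
\begin{proof}
(i) The locus of $(u,x_{uv})$ over $\ol E$ is $Z_v$. Apply (F2) and reducedness.

(ii) Put $E_j=\ol{k(q_1,x_1,\dots,q_j,x_j)}$. Suppose that $p$ has the same transcendence degree over $E_j$ and $E_{j+1}$. Then $(q_{j+1},x_{j+1})$ is independent of $p$ over $E_j$. Its locus over $\ol{E_j(p)}$ is $Z_p$, which is therefore defined over $E_j$. Thus $k(p)\subseteq E_j$. So the transcendence degree of $p$ drops at each step until it is zero, and $p$ is algebraic over $E_a$.
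\end{proof}

Vertices and global parameters are not entries of the matrix. The next lemma allows us to treat finitely many vertices as known, while keeping a chosen field of parameters unknown.

\begin{Lem}\label{Lem:pin}
Let $\Pi$ be a finite set of vertices, and let $k_*\subseteq k$ have transcendence degree $\tau$ over $K$. There are a finite set $\Pi'\supseteq\Pi$ and an algebraically closed field $F\subseteq k_{\Pi'}$ such that:
\begin{itemize}
\item[(i)] $k_\Pi\subseteq\ol{Fk_*}$ and $\trdeg Fk_*/F=\tau$.
\item[(ii)] If $S\cup\{e\}$ has at most $n$ vertices outside $\Pi'$, and $x_e$ is algebraic over $F(x_S)$, then its degree over $F(x_S)$ is at most $\Delta(n+\#\Pi')$.
\end{itemize}
\end{Lem}
\begin{proof}
Let $w$ be a maximal subset of $k_\Pi$ which is algebraically independent over the field $K(x)$ of all entries. As $k_\Pi$ has finite transcendence degree, it is algebraic over $K(w,x_{S_0})$ for a finite set $S_0$. Let $\Pi'$ consist of $\Pi$ and the vertices of $S_0$. Choose $w_1\subseteq w$ and $S_1\subseteq S_0$ such that $(w_1,x_{S_1})$ is a transcendence basis of $k_*(w,x_{S_0})$ over $k_*$. Then $F=\ol{K(w_1,x_{S_1})}$ satisfies (i).

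In (ii), the entry $x_e$ is already algebraic over $K(x_{S_1\cup S})$, because $w_1$ is algebraically independent over $K(x)$. This field lies in $F(x_S)$, and Lemma~\ref{Lem:delta} applies.
\end{proof}

\subsection{Linear Kernels and the Growth Theorem}

\begin{Def}
The kernel $\Phi$ is \emph{bilinear} if one can take $P=\PP^a$ and $Q=\PP^b$ so that $\Phi$ is proportional over $k(p,q)$ to $p^\top M(X)q$, for a matrix $M$ over $k[X]$.
\end{Def}

\begin{Rem}\label{Rem:bilinear}
Let $\Phi$ be bilinear.
\begin{itemize}
\item[(i)] The rows of $M$ are linearly independent over $k$. Otherwise $\Phi$ would depend only on a projection of $p$, contrary to reducedness. The same holds for the columns.
\item[(ii)] The entries of $M$ have no common root $\xi$. Otherwise $\Phi=X-\xi$ by irreducibility.
\item[(iii)] Join a row $p$ to $d\le a$ columns $q_j$ by entries $x_j$. By Lemma~\ref{Lem:attach}, the pairs $(q_j,x_j)$ are independent generic points of $Q\times\Aff^1$. So Lemma~\ref{Lem:degree}~(i) applies to the hyperplanes with coefficient vectors $M(x_j)q_j$. For $d=a$ they meet only in $p$. For $d=a-1$ they meet in a line through $p$ which misses every $k$-subvariety of codimension at least two.
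\item[(iv)] If $a=b=1$, then $\det M\neq0$. Otherwise $M=c_1c_2^\top$ with vectors $c_1,c_2$ over $k[X]$. One of them is constant by irreducibility, contrary to (i).
\end{itemize}
\end{Rem}

\begin{Def}\label{Def:linear}
A kernel is \emph{linear} if it has one of the following two types. Each type comes with a \emph{field of moduli} $k_*\subseteq k$.
\begin{description}
\item[Affine:] One can take $P=\Aff^a$ and $Q=\Aff^b$ so that $\Phi$ is proportional to
\[
\alpha(X)\cdot p+\beta(X)\cdot q+\gamma(X),\qquad\alpha\in k[X]^a,\ \beta\in k[X]^b,\ \gamma\in k[X].
\]
Let $A,B\subset k[X]$ be the $k$-spans of the entries of $\alpha$ and $\beta$. The field $k_*$ is generated over $K$ by the ratios of the Pl\"ucker coordinates of $A$ and by those of $B$.
\item[M\"obius:] The kernel is bilinear with $a=b=1$, and is not affine. Its equation then reads $q=G(x)p$ in $\PP^1$, where $G$ is obtained from $M$ by permuting entries and changing signs. Choose coordinates on $Q$ with $G(\xi_0)=I$ for some $\xi_0\in K$. The field $k_*$ is generated over $K$ by the traces of all products of matrices $G(\xi)$ with $\xi\in K$.
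\end{description}
\end{Def}

A bilinear kernel is affine as soon as $p^\top M(X)q$ vanishes identically on a product of two hyperplanes: move these to infinity. We can now state the main result.

\begin{Thm}\label{Thm:growth}
Let $\Phi$ be a reduced kernel with $a,b\ge1$, and let $\Delta$ be the top-degree function of its ideal.
\begin{itemize}
\item[(a)] If $\Phi$ is linear, then $\Delta(n)\asymp n^\tau$, where $\tau=\trdeg k_*/K$.
\item[(b)] If $\Phi$ is not linear, then $\log\Delta(n)\asymp n$.
\end{itemize}
In particular, every symmetric prime satisfies either $\Delta(n)\asymp n^\tau$ for an integer $\tau\ge0$, or $\log\Delta(n)\asymp n$.
\end{Thm}

The proof is assembled at the end of Section~\ref{sec:poly}.

\section{Links and Exponential Growth}\label{sec:exp}

\subsection{Chains of Links}

We begin with the general upper bound.

\begin{Prop}\label{Prop:bezout}
We have $\log\Delta(n)=O(n)$.
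\end{Prop}
\begin{proof}
Let $t,\tilde p,\tilde q$ be transcendence bases of $k/K$, $k(p)/k$ and $k(q)/k$. One non-zero polynomial $\Psi$ over $K$ satisfies $\Psi(t,\tilde p_i,\tilde q_j,x_{ij})=0$ for all $i,j$. A circuit $C\subseteq[n]\times[n]$ has at most $\#t+(a+b)n+1$ edges. The zero set of the corresponding $\#C$ equations is finite over the generic point of the affine space with coordinates $(t,\tilde p_i,\tilde q_j)_{i,j\le n}$. Hence the locus of these elements together with $x_C$ is one of its components, and has degree at most $(\deg\Psi)^{\#C}$. The hypersurface $\theta_C=0$ is the closure of a coordinate projection of this locus, so its degree is no larger.
\end{proof}

\begin{Def}
A \emph{link} consists of disjoint finite sets $\Pi$ of \emph{pins} and $I$ of \emph{inner vertices}, and a set $S$ of edges on $\Pi\cup I$, such that $x_S$ is a transcendence basis of $k_{\Pi\cup I}$ over $k_\Pi$. One edge of $S$ is distinguished. It joins a pin, the \emph{input}, to an inner vertex $u$, the \emph{output}. The \emph{degree} of the link is $[k_\Pi(x_S,u):k_\Pi(x_S)]$.
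\end{Def}

By Lemma~\ref{Lem:attach}, a row joined to $a$ pins is a link, and so is a column joined to $b$ pins. We call these the two \emph{stars}.

\begin{Prop}\label{Prop:chain}
If some link has degree at least two, then $\log\Delta(n)\asymp n$.
\end{Prop}
\begin{proof}
Fix a finite set $\Pi$ with sufficiently many rows and columns. Apply Lemma~\ref{Lem:pin} with $k_*=K$, so that $k_\Pi\subseteq F$. Place $2N$ links in sequence, alternating between the given link and the star whose output lies on the other side of the bipartition. Their inner sets are disjoint and avoid $\Pi'$. The $t$-th link has edge set $S_t$, degree $\delta_t$, output $v_t$ and input $v_{t-1}$, where $v_0\in\Pi$. All other pins lie in $\Pi$.

Put $E_t=F(x_{S_1},\dots,x_{S_t})$. By induction, $v_t$ is algebraic over $E_t$. So the pins of the $t$-th link are algebraic over $E_{t-1}$, while its inner vertices are independent and generic over $E_{t-1}$. By (F1), $x_{S_t}$ is algebraically independent over $E_{t-1}$, and $v_t$ has degree $\delta_t$ over $\ol{E_{t-1}}(x_{S_t})$. This field contains $E_t(v_{t-1})$. Moreover, $E_t(v_{t-1})\subseteq E_t(v_t)$ by Lemma~\ref{Lem:attach}~(i). Therefore
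\[
[E_t(v_t):E_t]=[E_t(v_t):E_t(v_{t-1})]\,[E_t(v_{t-1}):E_t]\ \ge\ \delta_t\,[E_{t-1}(v_{t-1}):E_{t-1}] .
\]
With $E=E_{2N}$ and $v=v_{2N}$, this gives $[E(v):E]\ge2^N$.

Attach a new vertex $u$, on the side opposite to $v$, to $\Pi$ by a star $S'$. Then $x_{uv}$ is algebraic over $E(x_{S'})$. Put $E'=E(x_{S'},u)$. The fields $F(x_{S'},u)$ and $\ol E$ are independent over $F$, so $[E'(v):E']=[E(v):E]$ by (F1). By Lemma~\ref{Lem:attach}~(i), $E'(v)\subseteq E'(x_{uv})$. Thus $x_{uv}$ has degree at least $2^N$ over $E'$, and hence over $E(x_{S'})$. We have used $O(N)$ vertices, so Lemma~\ref{Lem:pin}~(ii) gives the lower bound. The upper bound is Proposition~\ref{Prop:bezout}.
\end{proof}

It remains to see that a kernel whose links all have degree one is linear. The two stars and a quadrilateral suffice.

\subsection{Stars}

\begin{Prop}\label{Prop:stars}
If both stars have degree one, then $\Phi$ is bilinear.
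\end{Prop}
\begin{proof}
Take $P$ and $Q$ smooth and projective. Join a row $p$ to $\Pi=\{q_1,\dots,q_a\}$ by entries $x_1,\dots,x_a$, and put $y=(q_j,x_j)_{j\le a}$. By hypothesis, $p$ is rational over $k_\Pi(x_1,\dots,x_a)$. So $P$ is unirational over $k_\Pi$. In characteristic zero this implies $H^1(P,\mathcal O_P)=0$. The same holds for $Q$. By Lemma~\ref{Lem:irred}, $k(p,y)$ is linearly disjoint from $k_\Pi$ over $k(\Pi)$, so the hypothesis also gives $k(p,y)=k(y)$.

The locus $Z$ of $(p,q,x)$ is a prime divisor in $P\times Q\times\PP^1$. Since the groups $H^1$ vanish, the Picard group of this product is the product of the Picard groups \cite[Exercise~III.12.6]{Har}. So $Z$ is the zero scheme of a section $u^\top M(X)w$, where $u$ and $w$ are vectors of sections of line bundles on $P$ and $Q$. Take $u$ and $w$ of minimal length. Then the entries of $u$ are linearly independent, and so are those of $M(X)w$.

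We apply Lemma~\ref{Lem:degree} to $Y=Q\times\PP^1$, the sections $M(X)w$ and the point $u(p)$. Over $k(p)$, the scheme $Y_{u(p)}$ is the generic fibre of $Z\to P$. It is geometrically integral, because $\Phi$ is irreducible over $\ol{k(p)}(q)$, and it equals $Z_p$. Thus $Z_p$ is defined over $k(u(p))$, and reducedness gives $k(u(p))=k(p)$. So $u$ maps $P$ birationally onto a variety $T$ of degree $[k(p,y):k(y)]=1$. As $T$ lies in no hyperplane, it is the whole ambient space $\PP^a$. In the same way, $w$ identifies $Q$ birationally with $\PP^b$.
\end{proof}

\subsection{Quadrilaterals}

A quadrilateral whose vertices move on lines leads to a fixed point problem for a product of four M\"obius transformations. We first examine when this problem fails to have two conjugate solutions.

\begin{Lem}\label{Lem:four}
Let $k'$ be algebraically closed. Let $g_1,\dots,g_4\in\Mat_2(k'[X])$ have non-zero determinant and be non-constant in $\PGL_2$. Let $x_1,x_2,x_3$ be algebraically independent and $x_4$ transcendental over $k'$, and put $g=g_3(x_3)g_2(x_2)g_1(x_1)$. Assume that
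\begin{itemize}
\item[(a)] $g_4(x_4)g$ is a scalar matrix, or
\item[(b)] $x_1,\dots,x_4$ are algebraically independent, and $g_4(x_4)g$ has an eigenvalue in $k'(x_1,\dots,x_4)$.
\end{itemize}
Then there are $z_0,\dots,z_3\in\PP^1(k')$ with $g_s(x_s)z_{s-1}=z_s$ for $s=1,2,3$.
\end{Lem}
\begin{proof}
It suffices to find $k'$-points $z_0,z_3$ with $gz_0=z_3$. Indeed, $z_1=g_1(x_1)z_0$ is then rational over both $k'(x_1)$ and $k'(x_2,x_3)$, hence over $k'$, and similarly for $z_2$. Let $\mathcal G$ and $\mathcal G_1$ be the loci of $g$ and $g_1(x_1)$ in $\PGL_2$ over $k'$.

Suppose that $\dim\mathcal G=1$, as happens in case (a). For general $\xi_2,\xi_3\in k'$, the curve $g_3(\xi_3)g_2(\xi_2)\mathcal G_1$ equals $\mathcal G$. So the group $\{\sigma:\sigma\mathcal G=\mathcal G\}$ is infinite, and $\mathcal G=\Gamma\sigma_0$ for its identity component $\Gamma$ and any $\sigma_0\in\mathcal G(k')$. The connected one-dimensional group $\Gamma$ has a fixed point $z_3$. Take $z_0=\sigma_0^{-1}z_3$.

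Now suppose that $\dim\mathcal G\ge2$, so that (b) holds. Both eigenvalues are rational and integral over $k'[x_1,\dots,x_4]$, so they are polynomials. Their product is $\prod_s\det g_s(x_s)$. By unique factorization, an eigenvalue has the form $\prod_s\lambda_s(x_s)$. Put
\[
h=\frac{g}{\lambda_1(x_1)\lambda_2(x_2)\lambda_3(x_3)},\qquad h'=\lambda_4(x_4)\,g_4(x_4)^{-1}.
\]
The linear maps $h$ and $h'$ agree on a non-zero vector. So their graphs, viewed as lines in $\PP^3$, meet. Let $\mathcal H$ and $\mathcal H'$ be the loci of these lines over $k'$. Then $\dim\mathcal H\ge2$ and $\dim\mathcal H'=1$. Since $h$ and $h'$ are independent, every line of $\mathcal H$ meets every line of $\mathcal H'$.

Three pairwise skew lines have only a one-parameter family of transversals. Hence two distinct $k'$-lines of $\mathcal H'$ meet in a point and span a plane. A line that meets both passes through that point or lies in that plane. If the graph of $h$ contains the point, we get constant vectors with $hz_0=z_3$. If it lies in the plane, we get non-zero constant linear forms with $\varphi_0=\varphi_3h$, and we take their kernels as $z_0,z_3$.
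\end{proof}

\begin{Prop}\label{Prop:quad}
Let $\Phi$ be bilinear with $\max(a,b)\ge2$. If every link has degree one, then $p^\top M(X)q$ vanishes on a product of two hyperplanes. In particular, $\Phi$ is affine and $M(X)$ has rank at most two.
\end{Prop}
\begin{proof}
Assume $a\ge2$. Take a cycle $v_0v_1v_2v_3$ with $v_4=v_0$ a row, and let $x_s$ be the entry on $v_{s-1}v_s$. Join each $v_s$ to its own set of pins, $a-1$ for a row and $b-1$ for a column. Let $F_s$ be the algebraic closure of the field generated over $k$ by the pins of $v_s$ and the entries joining them to $v_s$. The fields $F_s$ are independent over $k$. Put $k'=\ol{F_0F_1F_2F_3}$. By Remark~\ref{Rem:bilinear}~(iii) and Lemma~\ref{Lem:attach}, the $v_s$ are independent generic points over $k'$ of lines $\ell_s$ defined over $F_s$.

By Lemma~\ref{Lem:attach}~(ii), $x_s$ is transcendental over $k'(v_{s-1})$ and over $k'(v_s)$. The restriction of $M(x_s)$ to $\ell_{s-1}\times\ell_s$ is non-zero, because $\Phi\neq0$. If it had rank one, then $v_{s-1}$ or $v_s$ would be rational over $k'(x_s)$, which is impossible. So $v_s=g_s(x_s)v_{s-1}$ for a matrix $g_s$ over $k'[X]$ with non-zero determinant. As the $v_s$ are independent, each $g_s$ is non-constant in $\PGL_2$, and $v_0,x_1,x_2,x_3$ are algebraically independent over $k'$.

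The product $g_4(x_4)\cdots g_1(x_1)$ fixes $v_0$. If $x_4$ is algebraic over $k'(x_1,x_2,x_3)$, then this product fixes a generic point and is scalar. Otherwise the cycle and its pin edges form a link with output $v_0$; an input exists because $a\ge2$. The link has degree one, so $v_0$ is rational over $k'(x_1,\dots,x_4)$. In both cases Lemma~\ref{Lem:four} gives $k'$-points $z_s\in\ell_s$.

Let $\mathcal B\subset\PP^a\times\PP^b$ be the $k$-variety of pairs for which $p^\top M(X)q$ is the zero polynomial. For $s=1,2,3$ the pair formed by $z_{s-1}$ and $z_s$ lies in $\mathcal B$. Since $g_s$ is non-constant, $\mathcal B$ has only finitely many points on the product of $\ell_{s-1}$ and $\ell_s$. So this pair is algebraic over $F_{s-1}F_s$. It follows that $z_1$ is rational over $\ol{F_0F_1}\cap\ol{F_1F_2}=F_1$, and likewise $z_2$ is rational over $F_2$.

Thus $z_1$ and $z_2$ are independent over $k$, and $\mathcal B$ contains the product of their loci over $k$. By bilinearity, it contains the product of the linear spans of these loci. Each locus meets its line $\ell_s$, so it has codimension at most one by Remark~\ref{Rem:bilinear}~(iii). Hence each span contains a hyperplane.
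\end{proof}

\section{Linear Kernels and Polynomial Growth}\label{sec:poly}

In this section $\Phi$ is linear, $M$ is its matrix, and $\tau=\trdeg k_*/K$.

\subsection{The Upper Bound}

\begin{Prop}\label{Prop:upper}
We have $\Delta(n)=O(n^\tau)$.
\end{Prop}
\begin{proof}
We first arrange that the vector $t$ of coefficients of $(\alpha,\beta)$, respectively of $G$, has entries in $\ol{k_*}$. In the affine case, choose reduced echelon bases of $A$ and $B$. In the M\"obius case, the matrices $G(\xi)$ with $\xi\in K$ have no common eigenvector, since $\Phi$ is not affine. By Burnside's theorem, four of their products form a basis of $\Mat_2(k)$. The trace form is non-degenerate, so all products have coordinates in $k_*$ with respect to this basis. Their $\ol{k_*}$-span is thus a form of $\Mat_2(k)$ over $\ol{k_*}$. It is conjugate to $\Mat_2(\ol{k_*})$ by the Skolem--Noether theorem, and we conjugate $G$ accordingly. In both cases the locus $T$ of $t$ over $K$ has dimension at most $\tau$.

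Fix a circuit $C\subseteq[n]\times[n]$ and $e\in C$, and put $E=K(x_{C\setminus e})$. Let $\tilde\Sigma$ be the $E$-variety whose points consist of a matrix $M'$ in the locus of $M$ over $K$, a point for each vertex of $C$, and a value $X$ for the edge $e$. These are subject to the equation given by $M'$ on each edge of $C$, where the edges $f\neq e$ keep their values $x_f$. The sample gives a point $\omega\in\tilde\Sigma$.

We claim that $X=x_e$ on every irreducible $\ol E$-subvariety of $\tilde\Sigma$ through $\omega$. Let $\omega'$ be its generic point. Then $(\omega',x_{C\setminus e})$ specializes over $K$ to $(\omega,x_{C\setminus e})$. In particular, the edge polynomials are non-zero at $\omega'$, so the edge values are algebraic over the matrix and the vertices of $\omega'$. At $\omega$, the matrix and the vertices have the largest possible transcendence degree. Hence the specialization preserves the transcendence degree, and both tuples satisfy the same relations over $K$. Thus $\theta_C(x_{C\setminus e},X)=0$ at $\omega'$, which proves the claim.

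We now eliminate the vertices. We construct a closed $E$-variety $\Sigma\subseteq T\times\Aff^m\times\Aff^1$, with $m=O(1)$ and last coordinate $X$, which has two properties.
\begin{itemize}
\item[(1)] It is cut out by equations of degree $O(n)$ in $t$ and of degree $O(1)$ in the other coordinates.
\item[(2)] An open subset of the product of $\Sigma$ with an affine space has a morphism to $\tilde\Sigma$ which preserves $X$ and has $\omega$ in its image.
\end{itemize}

\emph{Affine case.} The factor $\Aff^m$ holds the coefficients of $\gamma$. The edge equations are an inhomogeneous linear system for the vertices. Let $r\le(a+b)n$ be its rank at $\omega$. Define $\Sigma$ by the equations of the locus of $(t,\gamma)$ and by the $(r+1)$-minors of the augmented matrix. Since $\gamma$ occurs in one column and $X$ in one row, (1) holds. Cramer's rule for an $r$-minor of the coefficient matrix that is non-zero at $\omega$ gives (2).

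\emph{M\"obius case.} Let $m$ be the number of connected components of the graph $C$. The entries of different components are independent of each other over $k$. As $C$ is a circuit, each component must therefore be algebraically dependent over $k$. So
\[
\#C-1-\trdeg k/K\ \le\ \trdeg k(x_C)/k\ \le\ \#C-m,
\]
and $m=O(1)$. Choose a rooted spanning tree in each component, and let $\Aff^m$ hold the roots. Each vertex is obtained from its root by a product of at most $2n$ matrices $G(x_f)$ or $\adj G(x_f)$, where $\adj$ is the adjugate. Substitute these expressions in the equations of the remaining edges. The result defines $\Sigma$, and (1) and (2) hold.

By the claim and (2), $X=x_e$ on some irreducible component of $\Sigma$ over $\ol E$. As $\Sigma$ is defined over $E$, every conjugate of $x_e$ over $E$ is the constant value of $X$ on some component. So $\deg_{X_e}\theta_C$ is at most the number of components. By (1), $\Sigma$ is open in a linear section of $\ol T\times\PP^{m+1}$ embedded by $\mathcal O(cn,c)$, where $\ol T$ is the projective closure of $T$ and $c$ is a constant. This embedding has degree $O(n^\tau)$, and B\'ezout's inequality finishes the proof.
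\end{proof}

\subsection{Strips and their Divisors}

For the lower bound we may assume $\tau\ge1$. Let $\Pi$ consist of $b$ rows, one of which is called $v_0$, and $a$ columns, one of which is called $q^*$. Take $F$ and $\Pi'$ from Lemma~\ref{Lem:pin}, applied to the field of moduli. Let $L\subseteq k_{\Pi'}$ be generated over $F$ by the coefficients of $M$ and the points of $\Pi$. It contains $k_*$ and has transcendence degree $\tau$ over $F$.

\begin{Def}
A \emph{strip} of length $N$ is a path $v_0v_1\cdots v_{2N}q^*$ whose inner vertices $v_1,\dots,v_{2N}$ lie outside $\Pi'$, together with all edges between the inner vertices and $\Pi\setminus\{v_0,q^*\}$. We write $e=v_{2N}q^*$, and $S$ for the set of all other edges.
\end{Def}

By Lemma~\ref{Lem:attach}, the entries $x_S$ are algebraically independent over $k_{\Pi'}$, and we treat them as variables. By Remark~\ref{Rem:bilinear}~(iii), each $v_j$ is found from $v_{j-1}$ by solving a linear system, so it is rational over $L(x_S)$. Let $\Psi_N\in L[x_S][X]$ be a primitive polynomial proportional to $\Phi(v_{2N},q^*,X)$. By Lemma~\ref{Lem:irred}, it is absolutely irreducible. Strips with disjoint inner vertices give independent generic zeros $(x_S,x_e)$ of these polynomials over $k_{\Pi'}$.

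We measure how strongly $\Psi_N$ depends on the unknown parameters by a divisor.

\begin{Not}
For a non-zero finite-dimensional $F$-subspace $V\subset L$, put
\[
D_V=-\sum_\Gamma\Big(\min_{f\in V}\ord_\Gamma f\Big)\,\Gamma ,
\]
where $\Gamma$ runs over the prime divisors of a smooth projective model of $L/F$. If $f$ is a polynomial over $L$, or a vector of polynomials, then $D_f$ denotes the divisor of the $F$-span of its coefficients. We write $D\preceq D'$ if $D'-D$ is linearly equivalent to an effective divisor.
\end{Not}

We always choose a model on which the finitely many spaces $V$ under discussion define morphisms to projective space. Then $D_V$ is the pull-back of a hyperplane. So it is nef, $0\preceq D_V$, and intersection numbers of such divisors are independent of the model and monotone for $\preceq$. If $V\subseteq V'$, then $D_V\preceq D_{V'}$. Further, $D_{VV'}=D_V+D_{V'}$, and Gauss's lemma gives $D_{fg}=D_f+D_g$. Finally, let $u$ be the projective point given by a basis of $V$, with locus $T$ over $F$. Then
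\begin{equation}\label{eq:selfint}
D_V^\tau=[L:F(u)]\cdot\deg T\quad\text{if }\dim T=\tau,\qquad D_V^\tau=0\quad\text{otherwise.}
\end{equation}

\begin{Lem}\label{Lem:poles}
There are an integer $m\ge1$ and a space $U$ with $D_U^\tau>0$ with the following property. If $m$ divides $N$, and $z\in L[x_S]^{a+1}$ is a vector of homogeneous coordinates of $v_{2N}$, then $ND_U\preceq mD_z$.
\end{Lem}
\begin{proof}
\emph{Affine case.} Let $v_j$ be an inner row. Let $q_1,\dots,q_a$ be its neighbours $v_{j-1}$ and the pins other than $q^*$, and let $x_1,\dots,x_a$ be the corresponding entries. Put $\mu_j=\det(\alpha_r(x_s))_{r,s}$. Its non-zero coefficients are, up to sign, the non-zero Pl\"ucker coordinates of $A$. For inner columns, define $\mu_j$ with $\beta$. We claim that $v_{2N}$ has a pole along each irreducible factor $\pi$ of each $\mu_j$ over $k$.

Suppose that the row $v_j$ had no pole along $\pi$. Let $\bar x$ be the generic point of $\pi=0$, and choose a non-zero vector $c$ over $k(\bar x)$ with $\sum c_s\alpha(\bar x_s)=0$. Reducing the edge equations modulo $\pi$ gives
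\[
\sum_s c_s\big(\beta(\bar x_s)\cdot q_s+\gamma(\bar x_s)\big)=0 .
\]
The $q_s$ do not involve the variables $x_1,\dots,x_a$, so their coordinates are algebraically independent over $k(\bar x)$. Hence $c_s\beta(\bar x_s)=0$ for all $s$, and $\sum c_s\gamma(\bar x_s)=0$. If $c_s\neq0$, then $\bar x_s$ is a root of $\beta$ and lies in $k$. Since $\bar x$ has transcendence degree $a-1$, this happens for exactly one $s$. That $\bar x_s$ is then a common root of $\alpha,\beta,\gamma$, contrary to Remark~\ref{Rem:bilinear}~(ii).

The pole passes from $v_i$ to $v_{i+1}$ for $i\ge j$. Say $v_i$ is a row. The entry $x$ on $v_iv_{i+1}$ occurs neither in $v_i$ nor in $\pi$, and the entries of $\alpha$ are linearly independent over $k$. So $\alpha(x)\cdot v_i$ has a pole along $\pi$. By the edge equation, so does $v_{i+1}$. This proves the claim.

Thus every such $\pi$ divides the homogenizing coordinate $z_0$ of $z$. Different $\mu_j$ involve disjoint variables. So $\prod_j\mu_j$ divides $z_0^m$, where $m\ge1$ bounds the degrees of $\mu_1$ and $\mu_2$. This gives $N(D_{\mu_1}+D_{\mu_2})\preceq mD_z$. Let $U$ be the product of the coefficient spans of $\mu_1$ and $\mu_2$. Its ratios generate $Fk_*$ over $F$, so $D_U^\tau>0$.

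\emph{M\"obius case.} Let $x_1,\dots,x_{2N}$ be the entries along the path. Put $z^{(0)}=(1,v_0)^\top$ and $z^{(j)}=G_j(x_j)z^{(j-1)}$, where $G_j=G$ for odd $j$ and $G_j=\adj G$ for even $j$. We claim that the two coordinates of $z^{(j)}$ are coprime over $k_{\Pi'}$. An irreducible factor that first appears at step $j$ divides $\det G(x_j)$, so it equals $x_j-\xi$ with $\xi\in k$. Then $G_j(\xi)z^{(j-1)}=0$. This is impossible, since $G_j(\xi)\neq0$ and $v_{j-1}$ is generic over $k$. Hence $z$ is a polynomial multiple of $z^{(2N)}$, and it suffices to treat $z=z^{(2N)}$.

Substitute elements of $K$ for the variables, and recall that $G(\xi_0)=I$. The coefficient span of $z$ then contains the coordinates of $wz^{(0)}$, for every product $w$ of at most $N$ matrices $G(\xi)$ or $\adj G(\xi)$ with $\xi\in K$. Let $U$ be spanned by the traces of the products of at most $m$ matrices $G(\xi)$. It contains $1$. For large $m$ it contains a transcendence basis of $k_*$ over $K$, so $D_U^\tau>0$. Since $\tr(w)I=w+\adj w$, the coefficient span of $z$ contains $U^{N/m}$.
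\end{proof}

\begin{Lem}\label{Lem:volume}
There is $\varepsilon>0$ such that $D_{\Psi_N}^\tau\ge\varepsilon N^\tau$ for all large multiples $N$ of $m$.
\end{Lem}
\begin{proof}
Write $D=D_{\Psi_N}$. Below, $W\subset L$ is a sufficiently large space which contains $1$ and does not depend on $N$. Repeated use of Cramer's rule gives a polynomial coordinate vector $\tilde z$ of $v_{2N}$ such that the coefficients of $\tilde z^\top M(X)q^*$ lie in $W^N$. This polynomial is a multiple of $\Psi_N$, so $D\preceq ND_W$.

Let $x'$ be the $a-1$ entries joining $v_{2N}$ to the pins other than $q^*$, and let $\ell$ be the line they define. Consider the linear map $p\mapsto p^\top M(X)q^*$ on the two-dimensional vector space underlying $\ell$. It is injective. Otherwise $\Phi(v_{2N},q^*,X)$ would have coefficients in $L(x')$, whereas $x_e$ is transcendental over $L(x')$ by Lemma~\ref{Lem:attach}. Take a left inverse and clear denominators. This gives a matrix over $L[x']$ which does not depend on $N$. It sends $\Psi_N$ to a polynomial coordinate vector $z$ of $v_{2N}$, and $D_z\preceq D+D_W$. By Lemma~\ref{Lem:poles},
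\[
(N/m)^\tau D_U^\tau\ \le\ (D+D_W)^\tau\ \le\ D^\tau+\sum_{j<\tau}\binom{\tau}{j}N^jD_W^\tau .\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

We use $\tau$ long strips to determine the parameters up to many choices, and one short strip to tell these choices apart.

\begin{Prop}\label{Prop:lower}
There is $c>0$ with $\Delta(n)\ge cn^\tau$ for all $n$.
\end{Prop}
\begin{proof}
Let $N$ be a large multiple of $m$, and let $u$ be the projective point given by the coefficients of $\Psi_N$. By Lemma~\ref{Lem:volume} and \eqref{eq:selfint}, its locus $T$ over $F$ has dimension $\tau$. Take $\tau$ strips of length $N$ with disjoint inner vertices. Let $y$ be the tuple of all their entries, and put $E=F(y)$.

Lemma~\ref{Lem:degree}, with the monomials as sections, gives $[E(u):E]=\deg T$. Since $\Psi_N$ is absolutely irreducible, $F(u,y)$ is linearly disjoint from $L$ over $F(u)$. Therefore
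\[
[EL:E]=[L:F(u)]\cdot\deg T=D_{\Psi_N}^\tau\ge\varepsilon N^\tau .
\]

Fix $N_0$ with $D_{\Psi_{N_0}}^\tau>0$. The ratios of the coefficients of $\Psi_{N_0}$ generate over $F$ a subfield $L_0\subseteq L$ of finite index. Add one more strip, of length $N_0$, with entries $(x_{S_0},x_f)$. The locus of this tuple over $\ol E$ is the hypersurface $\Psi_{N_0}=0$. By (F2), $L_0\subseteq E(x_{S_0},x_f)$. As $x_{S_0}$ is algebraically independent over $E$, the entry $x_f$ is algebraic over $E(x_{S_0})$ of degree at least
\[
[EL_0:E]\ \ge\ \varepsilon N^\tau/[L:L_0].
\]
By Lemma~\ref{Lem:pin}~(ii), this number is at most $\Delta(2\tau N+2N_0+\#\Pi')$. The statement follows because $\Delta$ is positive and non-decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:growth}]
Part (a) follows from Propositions~\ref{Prop:upper} and~\ref{Prop:lower}; for $\tau=0$ the lower bound is trivial. If every link has degree one, then $\Phi$ is bilinear by Proposition~\ref{Prop:stars}. It is then linear, by definition if $a=b=1$, and by Proposition~\ref{Prop:quad} otherwise. So a kernel that is not linear has a link of degree at least two, and Proposition~\ref{Prop:chain} gives (b). The last statement follows from Proposition~\ref{Prop:exist}, since $\Delta=1$ for trivial ideals.
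\end{proof}

\section{A Dictionary of Growth Rates}\label{sec:dict}

\subsection{Multilinear Circuit Polynomials}

Transposing a generic matrix, or applying one element of $\PGL_2(K)$ to all its entries, turns a non-trivial symmetric prime into another one with the same top-degree function. We call ideals related by these operations \emph{equivalent}.

\begin{Thm}\label{Thm:slopes}
For a non-trivial symmetric prime $\frakP$, the following are equivalent.
\begin{itemize}
\item[(i)] Every circuit polynomial is multilinear. In other words, an entry $x_e$ that is algebraic over $K(x_S)$ always lies in $K(x_S)$.
\item[(ii)] $\frakP$ is the ideal of a reduced linear kernel of degree one with $\tau=0$.
\item[(iii)] $\frakP$ is equivalent to the ideal of relations of one of the matrices
\[
p_i+q_j,\qquad p_iq_j,\qquad p_iq_j+q_j',\qquad \frac{p_i-q_j}{p_i'-q_j'},
\]
where the $p_i,p_i',q_j,q_j'$ are independent variables.
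\end{itemize}
\end{Thm}
\begin{proof}
(i)$\Rightarrow$(ii): Let $\Phi$ be a reduced kernel of $\frakP$. By Theorem~\ref{Thm:growth}, it is linear with $\tau=0$. Let $\Pi$ consist of $b$ rows and $a$ columns, and apply Lemma~\ref{Lem:pin} with $k_*=K$. Attach a row $p$ and a column $q$ outside $\Pi'$ to $\Pi$ by stars, with total edge set $S$. Then $x_{pq}$ is algebraic over $F(x_S)$, of degree at least $\deg\Phi$ by Lemma~\ref{Lem:irred}. So $\deg\Phi=1$.

(ii)$\Rightarrow$(iii): We have $M=M_0+XM_1$. Two bilinear forms on $\PP^1\times\PP^1$ have a common zero, so the M\"obius case does not occur. Thus $\Phi$ is affine, and $A,B$ are non-zero subspaces of $\langle1,X\rangle$ defined over $K$. Up to equivalence, $(A,B)$ is one of
\[
(\langle1\rangle,\langle1\rangle),\qquad(\langle1\rangle,\langle X\rangle),\qquad(\langle1\rangle,\langle1,X\rangle),\qquad(\langle1,X\rangle,\langle1,X\rangle).
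\]
In the first case $\gamma$ has degree one, and affine changes of $p,q$ give $x=p+q$. In the other cases $\gamma\in A+B$, so translations remove it. Solving for $x$ and changing coordinates birationally gives the other three formulas.

(iii)$\Rightarrow$(i): The four matrices have reduced affine kernels of degree one over $k=K$. In the proof of Proposition~\ref{Prop:upper}, the locus of $(t,\gamma)$ is then a point. So $\Sigma$ is a subset of the $X$-line defined by equations of degree at most one, and it has only one component.
\end{proof}

\begin{Rem}
Each of the four matrices records the slopes of the lines that join row points to column points in the plane. The two sets of points lie on two parallel lines, on two intersecting lines, on a line and anywhere, or both anywhere. For the fourth matrix, multilinearity is also contained in \cite{Mar}.
\end{Rem}

\begin{Cor}\label{Cor:rational}
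Let $f$ be a rational function on a product of two irreducible $K$-varieties, and let $\frakP$ be the ideal of $x_{ij}=f(p_i,q_j)$ at independent generic points. Then $\log\Delta(n)\asymp n$, unless $\frakP$ is trivial or is one of the ideals of Theorem~\ref{Thm:slopes}.
\end{Cor}
\begin{proof}
Make the kernel $X-f$ reduced. It has degree one and $k=K$. If it is linear, then $\tau=0$ and Theorem~\ref{Thm:slopes} applies. Otherwise use Theorem~\ref{Thm:growth}~(b).
\end{proof}

\subsection{Polynomial Growth}

\begin{Ex}
The matrix $x_{ij}=t+p_iq_j$ has the affine equation $p-(X-t)q^{-1}=0$ over $\ol{K(t)}$. Here $k_*=K(t)$, so $\Delta(n)\asymp n$.
\end{Ex}

For the next two examples, let $p,q$ be single variables. Every finite subextension of $\ol{k(p)}\;\ol{k(q)}$ over $k(p,q)$ lies in the function field of a product of curves. So it is unramified along all plane curves except horizontal and vertical lines.

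\begin{Ex}
Every exponent $\tau\ge1$ occurs. Let $\varphi=X^\tau+t_1X^{\tau-1}+\dots+t_\tau$ have independent unknown coefficients, put $k=\ol{K(t_1,\dots,t_\tau)}$, and consider
\[
\varphi(x_{ij})=\frac1{p_i+q_j}.
\]
At a valuation over $p+q=0$, the roots of $\varphi(X)-1/(p+q)$ have value $-1/\tau$. So this polynomial is irreducible over $\ol{k(p)}\;\ol{k(q)}$. It is a reduced kernel, proportional to $\varphi p+\varphi q-1$. Hence $A=B=\langle\varphi\rangle$ and $\Delta(n)\asymp n^\tau$.
\end{Ex}

\begin{Ex}
The M\"obius type occurs. The polynomial $X^2+pqX+p+q$ is a reduced kernel over $K$, because its discriminant $p^2q^2-4p-4q$ is irreducible and involves both variables. The forms $1$, $pq$ and $p+q$ have no common zero on $\PP^1\times\PP^1$, so the kernel is not affine. Its top-degrees are bounded.
\end{Ex}

\subsection{The Determinantal and Rigidity Matroids}

\begin{Prop}
The top-degrees grow exponentially for the determinantal matroid of every rank $r\ge2$, and for the bipartite rigidity matroid of every dimension $r\ge1$.
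\end{Prop}
\begin{proof}
The determinantal kernel $X-\sum_{s=1}^rp_sq_s$ is reduced and bilinear, and its matrix $M(X)$ has rank $r+1\ge3$. By Proposition~\ref{Prop:quad}, some link has degree at least two. The rigidity kernel $X-\sum_{s=1}^r(p_s-q_s)^2$ is also reduced. Its stars have degree at least two, since the reflection in the affine span of the pins preserves their entries. In both cases Proposition~\ref{Prop:chain} applies.
\end{proof}

\begin{Rem}
These two matroids are the bipartitions \cite[Section~2.4]{KRT} of the symmetric determinantal matroid and of the rigidity matroid. Bipartition keeps the circuit polynomials of bipartite circuits, so the exponential lower bounds hold for those graph matroids as well. We do not prove an analogue of Theorem~\ref{Thm:growth}~(a) for non-bipartite graph symmetry.
\end{Rem}

\end{document}
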